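\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Closing the Loop without Observability: Tracking Bounds for State Estimation and Feedback Optimization of Linearized Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Kalman filter that feeds a projected gradient controller on a linearized power grid with Gaussian random-walk loads and smooth convex costs. For strongly convex costs, we bound the mean-square tracking error by an estimation term plus a drift term. The drift term is inversely proportional to the step size, where the existing analysis of this loop gives the inverse square. No causal controller can improve the worst-case constant of the estimation term, and the drift term is tight for this loop within a factor of two. We then average the gradient over the prediction of the filter. With one gradient step per sample, the new loop asymptotically stays within an explicit margin of the best causal controller, for every fixed set of linear sensors, observable or not. The margin does not depend on the sensors. When it is measured in expected cost and the feasible set is bounded, strong convexity is not needed either. Test cases solved in closed form provide the lower bounds.
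\end{abstract}

\section{Introduction}

Distribution grids contain many inverters that can accept a new set-point every second, but few sensors that report at this rate. Their operators must keep voltages within limits at low cost while the loads move, and most of this movement is never measured. Two questions follow. How much is lost by using a simple real-time controller? And how much would be lost by any controller, because the information is missing?

Online feedback optimization \cite{dallanese,hauswirth} takes one step of an optimization algorithm per sample, using the measured state of the grid. Picallo, Bolognani and D\"orfler \cite{picallo} replaced this measurement by a dynamic State Estimation (SE), and bounded the tracking error of the interconnection. Their theorem, which is our starting point, requires a strongly convex cost, a measurement matrix of full column rank, and nondegenerate covariances. Later work added nonlinear power flow \cite{crosslayer}, and primal-dual controllers with static SE \cite{guo1,guo2}, including constraints that account for the estimation error \cite{guo2}. The designs in \cite{picallo,crosslayer,guo2} obtain observability by treating load forecasts as measurements. For disturbances generated by a known deterministic model, exact tracking has been studied under a detectability condition \cite{bianchin}.

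These results leave both questions open. First, the tracking bounds add up the displacements of the optimizer as if they all pointed in one direction. With step size $\epsilon$, this gives a squared error of order $\epsilon^{-2}$ in \cite{picallo}, in the general theory of optimization under drift \cite{cutler}, and in the recent mean-square analysis \cite{lauand}. That order is correct for adversarial drift \cite{madden}. The better order $\epsilon^{-1}$ is classical for unconstrained problems whose optimizer is itself a random walk \cite{widrow,towfic}; see also \cite{casti} for quadratic costs. On a grid, however, power limits and voltage penalties make the optimizer a nonsmooth function of the loads, so it is in general not a martingale. Second, bounds that grow with the estimation error say nothing once a load direction is unobserved, since this error then diverges.

In this paper we address both questions for the linearized model of \cite{picallo}. For strongly convex costs and the unchanged loop, we prove a mean-square bound whose drift term has order $\epsilon^{-1}$, and we show that its constants are essentially the best possible. We then let the controller use the covariance of the filter, a direction proposed as future work in \cite{picallo}. For time-invariant models, we prove that this loop asymptotically stays within a fixed margin of the best causal controller, whatever the sensors are. The margin in cost needs none of the rank and nondegeneracy assumptions of \cite{picallo}, and no strong convexity if the feasible set is bounded. We know of no earlier guarantee of this kind for feedback optimization. We also show that the exponential convergence of the set-points claimed in \cite[Theorem~1]{picallo} does not hold.

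Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} defines the two loops and states the main theorem. Section~\ref{sec:test} gives the lower bounds and counterexamples. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\nm{\cdot}_F$ and $\nm{\cdot}_*$ for the Frobenius and nuclear norms, $(\cdot)^\dagger$ for the pseudoinverse, and $(\cdot)_+$ for the positive part of a number or of a symmetric matrix.

\subsection{Linearized Grid Model}

The voltages $V_t$ depend on the controllable injections $S_t$ through
\begin{equation}\label{eq:grid}
V_t=BS_t+d_t,\qquad d_t=d_{t-1}+\omega_{l,t},\qquad \omega_{l,t}\sim\N(0,\Sigma_{l,t}),
\end{equation}
where $d_t$ collects the no-load voltage and the effect of the uncontrollable loads, and $d_0\sim\N(\hat d_0,P_0)$. In \cite{picallo}, $S_t$ and $B$ are called $S_{c,(t)}$ and $B_c$.

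\subsection{Problem Setup}

Let $\F$ be the set of available injections, $f$ their cost, and $g$ a penalty on the voltages. An operator who knew the present loads would apply
\begin{equation}\label{eq:opf}
S_t^*\in\arg\min_{S\in\F}J(S,d_t),\qquad J(S,d)=f(S)+g(BS+d).
\end{equation}
A common penalty, summed over the entries of $V$ that are voltage magnitudes, is
\begin{equation}\label{eq:penalty}
g(V)=\frac{\rho}{2}\sum_i\Big((V_i-V_{\max})_+^2+(V_{\min}-V_i)_+^2\Big).
\end{equation}

\subsection{Measurements}

At each time $t\ge1$ the sensors return
\begin{equation}\label{eq:meas}
y_t=H_tV_t+\omega_{y,t},\qquad \omega_{y,t}\sim\N(0,\Sigma_{y,t}).
\end{equation}
The vector $d_0$ and all noise vectors are independent. All matrices are deterministic and known, and any of them may be rank deficient. The model is \emph{time-invariant} if $(H_t,\Sigma_{y,t},\Sigma_{l,t})=(H,\Sigma_y,\Sigma_l)$ for all $t$, as in \cite{picallo}.

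A controller is \emph{causal} if $S_0\in\F$ is deterministic and $S_{t+1}\in\F$ is a measurable function of $y_1,\dots,y_t$. The known term $H_tBS_t$ can be subtracted from $y_t$. Hence the $\sigma$-algebra $\Y_t$ generated by $y_1,\dots,y_t$ is the same for all causal controllers. This is the absence of a dual effect \cite{barshalom}.

\section{State Estimation for Feedback Optimization with Arbitrary Sensors}\label{sec:main}

\subsection{Dynamic State Estimation}

Let $M_t=P_t+\Sigma_{l,t+1}$. The Kalman filter for \eqref{eq:grid} and \eqref{eq:meas} is
\begin{equation}\label{eq:kf}
\begin{aligned}
K_t&=M_{t-1}H_t^T\big(H_tM_{t-1}H_t^T+\Sigma_{y,t}\big)^\dagger, & P_t&=(I-K_tH_t)M_{t-1},\\
\hat d_t&=\hat d_{t-1}+K_t\big(y_t-H_t(BS_t+\hat d_{t-1})\big), & \hat V_t&=BS_t+\hat d_t .
\end{aligned}
\end{equation}
Given $\Y_t$, the laws of $d_t$ and $d_{t+1}$ are $\N(\hat d_t,P_t)$ and $\N(\hat d_t,M_t)$ \cite{anderson}. This does not require observability.

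\subsection{Two Feedback Laws and a Benchmark}

The \emph{standard loop} of \cite{picallo} is
\begin{equation}\label{eq:std}
S_{t+1}=\Pi_\F\big[S_t-\epsilon\big(\nabla f(S_t)+B^T\nabla g(\hat V_t)\big)\big],
\end{equation}
where $\Pi_\F$ is the Euclidean projection and $\epsilon>0$. For $M\succeq0$ and a standard normal vector $Z$, define
\[
g_M(V)=\E\,g(V+M^{1/2}Z),\qquad J_M(S,x)=f(S)+g_M(BS+x).
\]
The \emph{covariance-aware loop} is
\begin{equation}\label{eq:cov}
S_{t+1}=\Pi_\F\big[S_t-\epsilon\big(\nabla f(S_t)+B^T\nabla g_{M_t}(\hat V_t)\big)\big].
\end{equation}

\begin{rem}
For the penalty \eqref{eq:penalty}, the loop \eqref{eq:cov} only needs the diagonal of $M_t$. If $s_i=\sqrt{M_{ii}}>0$, then
\[
\partial_ig_M(V)=\rho s_i\Big(\psi\Big(\frac{V_i-V_{\max}}{s_i}\Big)-\psi\Big(\frac{V_{\min}-V_i}{s_i}\Big)\Big),\qquad
\psi(x)=x\Pr[Z_1\le x]+\frac{e^{-x^2/2}}{\sqrt{2\pi}} .
\]
The controller therefore starts to react further from a voltage limit at buses where the estimate is poor.
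\end{rem}

Every causal controller satisfies $\E[J(S_{t+1},d_{t+1})\mid\Y_t]=J_{M_t}(S_{t+1},\hat d_t)$. Since $\Y_t$ does not depend on the controller, a measurable choice of
\[
S^\circ_{t+1}\in\arg\min_{S\in\F}J_{M_t}(S,\hat d_t)
\]
minimizes the expected cost at all times simultaneously. We call it the \emph{best causal controller}. It solves a stochastic program exactly at each sample. The \emph{excess cost} of any other causal controller is
\[
\Delta_t=\E\,J(S_t,d_t)-\E\,J(S_t^\circ,d_t)\ge0,\qquad t\ge1 .
\]

\subsection{Tracking Bounds for the Projected Gradient Descent}

\begin{ass}\label{ass}
The constants $L_g,\beta,\sigma>0$, $L_f\ge\eta\ge0$ and $D\in(0,\infty]$ satisfy the following.
\begin{enumerate}
\item The functions $f$ and $g$ are convex on the whole space, with $L_f$- and $L_g$-Lipschitz gradients, and $f$ is $\eta$-strongly convex.
\item The set $\F$ is nonempty, closed and convex, with diameter at most $D$. Either $\eta>0$ or $D<\infty$.
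\item $\nm{B}^2L_g\le\beta$, and $\tr\Sigma_{l,t}\le\sigma^2$ for all $t$.
\end{enumerate}
\end{ass}

Nothing is assumed about $H_t$, $\Sigma_{y,t}$ or $P_t$. The case $\eta=0$ includes linear curtailment costs under power limits. We set
\[
L=L_f+\beta,\qquad \mu=\max\Big\{\eta,\frac{\sigma}{D}\sqrt{L_g/\epsilon}\Big\},
\]
and, when $\eta>0$,
\begin{equation}\label{eq:const}
b=\min\{\beta,\eta\},\qquad \Gamma^2=\frac{L_gb}{(\eta+b)^2}\le\frac{L_g}{4\eta},\qquad
\tau=\frac{1+\epsilon b}{\epsilon(\eta+b)},\qquad q=1-\frac1\tau=\frac{1-\epsilon\eta}{1+\epsilon b}.
\end{equation}
If $\epsilon\le2/(L+\eta)$, then $\epsilon\eta<1$, $0<q<1$ and $\tau\le1/(\epsilon\eta)$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item \emph{Tracking of the optimum.} Let $\eta>0$, $\epsilon\le2/(L+\eta)$ and $e_0=(\E\nm{S_0-S_0^*}^2)^{1/2}$. The standard loop \eqref{eq:std} satisfies, for all $t\ge1$,
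\begin{equation}\label{eq:finite}
\E\nm{S_t-S_t^*}^2\le q^t\big(e_0+\Gamma\sigma\sqrt t\big)^2+\frac{\Gamma^2}{\tau}\sum_{k=0}^{t-1}q^{t-1-k}\big(\tr P_k+(t-k)\sigma^2\big).
\end{equation}
Hence, with $p=\limsup_t\tr P_t$,
\begin{equation}\label{eq:one}
\limsup_{t\to\infty}\E\nm{S_t-S_t^*}^2\le\Gamma^2\big(p+\tau\sigma^2\big).
\end{equation}
In a time-invariant model, $p<\infty$ if and only if $\rank(H\Sigma_l)=\rank\Sigma_l$.

\item \emph{Tracking without observability.} Let $\eta>0$ and $\epsilon\le2/(L+\eta)$. In every time-invariant model, the covariance-aware loop \eqref{eq:cov} satisfies
\begin{equation}\label{eq:two}
\limsup_{t\to\infty}\E\nm{S_t-S_t^\circ}^2\le\Gamma^2(\tau-1)\sigma^2 .
\end{equation}

\item \emph{Cost without observability or strong convexity.} Let $\eta\ge0$ and $\epsilon\le1/L$. In every time-invariant model, the loop \eqref{eq:cov} satisfies
\begin{equation}\label{eq:three}
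\limsup_{t\to\infty}\Delta_t\le\frac{L_g\sigma^2}{\epsilon\mu}
=\min\Big\{\frac{L_g\sigma^2}{\epsilon\eta},\;D\sigma\sqrt{L_g/\epsilon}\Big\}.
\end{equation}
\end{enumerate}
\end{thm}

In \cite{picallo}, the drift contributes $L_{S,\mathrm{opt}}\sigma/(1-r(\epsilon))$ to the bound on $\E\nm{S_t-S_t^*}$. There $1-r(\epsilon)\le\epsilon\eta$, and $L_{S,\mathrm{opt}}$ is a Lipschitz constant of the optimizer with respect to $d$. The smallest such constant valid for the whole class is $\Gamma$, by \eqref{eq:lip} and test case~A below. Even with this value, the contribution is at least $\Gamma\sigma/(\epsilon\eta)$, while in \eqref{eq:one} it is at most $\Gamma\sigma/\sqrt{\epsilon\eta}$. A step size between $2/(L+\eta)$ and $2/L$ is covered by using the smaller modulus $2/\epsilon-L$ in place of $\eta$. Parts 1 and 2 thus extend to all $\epsilon<2/L$, which contains the range $\epsilon<2\eta/(L^2+\beta L_g)$ of \cite{picallo}.

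The right-hand sides of \eqref{eq:two} and \eqref{eq:three} do not involve $H$, $\Sigma_y$ or $P_0$, although the transients do. Define the \emph{regret} $R_t=\E[J(S_t,d_t)-J(S_t^*,d_t)]$, and let $R_t^\circ$ be the regret of the best causal controller, so that $R_t=R_t^\circ+\Delta_t$. Under the conditions of part~3, \emph{the loop \eqref{eq:cov} has bounded regret whenever any causal controller does}. Under fast sampling, the two regrets even agree to first order on each individual instance.

\begin{cor}\label{cor}
Fix $f,g,\F,B$ as in Assumption~\ref{ass} with $\eta>0$, and suppose that the minimizer in \eqref{eq:opf} is not a constant function of $d$. Fix $\epsilon\le1/L$, $S_0$, a known initial load ($P_0=0$), any $H$, matrices $\Sigma_y,Q\succ0$, and a duration $T>0$. Take $t$ samples with period $h=T/t$, so that $\Sigma_l=hQ$. Then the loop \eqref{eq:cov} satisfies $R_t/R_t^\circ=1+O(\sqrt h)$ as $h\to0$.
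\end{cor}

\begin{rem}\label{rem:vary}
If $\Sigma_l$ is constant but $H_t$ and $\Sigma_{y,t}$ vary arbitrarily, as with sensor outages, then \eqref{eq:two} and \eqref{eq:three} hold for the time averages, with right-hand sides multiplied by three. See Appendix~\ref{app:three}.
\end{rem}

\begin{rem}
The filter above starts from the true prior. In part~1, the map in \eqref{eq:std} is a contraction in $S_t$ and is Lipschitz in $\hat d_t$. Therefore \eqref{eq:one} also holds for any estimator whose mean-square distance from $\hat d_t$ tends to zero, such as a stable filter started from a wrong mean.
\end{rem}

\section{Test Cases}\label{sec:test}

We test Theorem~\ref{thm:main} on instances that can be solved exactly. They belong to the class defined by Assumption~\ref{ass} and are not models of particular feeders.

\subsection{Settings}

In all cases $S_0=0$.
\begin{itemize}
\item \emph{Case A (quadratic).} $\F=\R^n$, $f=\frac\eta2\nm{\cdot}^2$, $g=\frac{L_g}2\nm{\cdot}^2$ and $B=\sqrt{b/L_g}\,I$.

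\item \emph{Case B (saturating penalty).} Fix a horizon $t$ and an integer delay $0\le\ell<t$. Vectors consist of $t$ blocks in $\R^n$. There is no constraint, $f$ and $B$ have the form of case~A, and $d_0=0$. The penalty is the Huber function $g(V)=\sum_j\zeta(\nm{V^{(j)}})$, with $\zeta'(s)=L_g\min\{s,\sigma\eta/(\eta+b)\}$. Block $j$ of $d$ changes only at time $j$, by $w_j\sim\N(0,\sigma^2I/n)$. It is measured only at time $j+\ell$, without noise. Huber functions are familiar worst cases for static gradient descent \cite{drori}.

\item \emph{Case C (bounded feasible set).} Let $r=1-2\epsilon\mu$, and define $\kappa,\gamma,A>0$ by $e^{-\kappa^2\sigma^2/2}=r$, $\gamma^2=2\mu/L_g$ and $A=1/(4\kappa\gamma)$. Let $\F=[-A,A]$, $f(S)=\mu S^2/2$, $B=(\gamma,0)^T$ and
\[
g(v,s)=\frac{L_g}{4}\Big(v^2+s^2-\kappa^{-2}\chi(\kappa v)\sin(\kappa s)\Big),
\]
where $\chi(0)=0$ and $\chi'(x)=\min\{1,(2-|x|)_+\}$. The load is $d_t=(0,s_t)$, where $s_t$ is a random walk from $0$ with step variance $\sigma^2$. It is measured without noise.

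\item \emph{Case D (unmeasured bus).} $\F=\R$, $B=1$, $H=0$, $f(S)=S^2/2$, $g(V)=V_+^2/2$, $d_0=0$ and $\Sigma_l=\sigma^2$.

\item \emph{Case E (one active limit).} $\F=[0,\infty)$, $B=H=\Sigma_l=\Sigma_y=P_0=1$, $\hat d_0=0$, $f(S)=S^2/2$, $g(V)=V^2/4$ and $\epsilon=2/3$.
\end{itemize}

\subsection{Results}

\begin{thm}\label{thm:sharp}
Fix the constants of Assumption~\ref{ass}. In parts 1 and 2, let $\eta>0$ and $\epsilon\le2/(L+\eta)$.
\begin{enumerate}
\item Take case~A with any time-invariant model that has $\tr\Sigma_l=\sigma^2$ and $p<\infty$. Every causal controller satisfies $\liminf_t\E\nm{S_t-S_t^*}^2\ge\Gamma^2(p+\sigma^2)$. Both loops satisfy
\[
\lim_t\E\nm{S_t-S_t^*}^2\ge\Gamma^2\Big(p+\frac\tau2\sigma^2\Big),\qquad
\lim_t\E\nm{S_t-S_t^\circ}^2\ge\Gamma^2\Big(\frac\tau2-1\Big)\sigma^2 .
\]
\item Let $\beta\ge\eta$ and $\bar p=\ell\sigma^2$ with an integer $\ell\ge0$. Let $W$ be the supremum of $\E\nm{S_t-S_t^*}^2$ for the loop \eqref{eq:std}, over all $t$ and all instances, of any dimension and possibly time-varying, with $e_0=0$ and $\sup_k\tr P_k\le\bar p$. Then
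\[
\frac{L_g}{4\eta}\Big(\bar p+\frac{\sigma^2}{2\epsilon\eta}+\frac{\sigma^2}{4}\Big)\le W\le
\frac{L_g}{4\eta}\Big(\bar p+\frac{\sigma^2}{2\epsilon\eta}+\frac{\sigma^2}{2}\Big).
\]
\item Let $\eta\ge0$, $\epsilon\le1/L$ and $\mu\le\min\{L_f,\beta/2\}$. Then case~C satisfies Assumption~\ref{ass}, and the loop \eqref{eq:cov} has $\lim_t\Delta_t\ge cL_g\sigma^2/(\epsilon\mu)$ for a universal constant $c>0$.
\end{enumerate}
\end{thm}

By part~1, the worst-case error of the standard loop is within the factor $(p+\tau\sigma^2)/(p+\sigma^2)$ of what any causal controller can guarantee with the same sensors. Part~2 determines the worst case of that loop over time-varying instances up to a relative error of $\epsilon\eta/2$. Part~3 shows that both terms in \eqref{eq:three} have the right order.

\begin{prop}\label{prop}
Consider the standard loop \eqref{eq:std}.
\begin{enumerate}
\item In case~D, $\Delta_t\ge c't\sigma^2$ for a universal constant $c'>0$.
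\item Case~E meets all hypotheses of \cite[Theorem~1]{picallo}, and the optimizer for the expected load is $0$. Yet $\E S_t\to\infty$, and $\E[S_t^*-S_t]$ has exact order $t^{-1/2}$.
\end{enumerate}
\end{prop}

The first statement shows that \eqref{eq:three} fails without the averaging in \eqref{eq:cov}. The second concerns the claim, in the arXiv version of \cite[Theorem~1]{picallo}, that the set-points converge exponentially to the optimizer for the expected load. That claim fails, and it still fails if it is read as a statement about $\E S_t$ or about $\E[S_t-S_t^*]$. For this reason Theorem~\ref{thm:main} has no counterpart of it.

To illustrate the size of the gain, take the parameters $\eta=L_f=1$, $L_g=100$ and $\epsilon=10^{-3}$ of the 123-bus study in \cite{picallo}. The step-size condition of \cite{picallo} holds only if $\beta<17$, and the condition $\epsilon\le2/(L+\eta)$ holds for $\beta\le1998$. For $1\le\beta\le1998$, the coefficient of $\sigma$ in the error is $\Gamma\sqrt\tau<112$, against $\Gamma/(\epsilon\eta)=5000$.

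\section{Conclusions}

For linearized grids with random-walk loads and strongly convex costs, we have bounded the tracking error of the standard estimation and optimization loop with essentially optimal constants. Averaging the gradient over the prediction of the filter brings the expected cost within a sensor-independent margin of the best causal controller. This holds without observability and, for bounded feasible sets, without strong convexity.

The results assume a known linear model, zero-mean Gaussian load increments, a fixed feasible set and soft voltage constraints. We do not know the exact drift constant for time-invariant models. Nonlinear power flow is also open, since the set-points then affect what the sensors reveal.

\appendices

\section{Proof of Theorem~\ref{thm:main}}

Let $\Phi_M(x)=\min_{S\in\F}J_M(S,x)$. When $\eta>0$, let $\varphi_M(x)$ be the minimizer, so that $S_t^*=\varphi_0(d_t)$ and $S^\circ_{t+1}=\varphi_{M_t}(\hat d_t)$. The function $g_M$ is convex with an $L_g$-Lipschitz gradient. Hence $J_M(\cdot,x)$ is $\eta$-strongly convex with an $L$-Lipschitz gradient. In both loops $S_t$ is a Lipschitz function of a Gaussian vector, and the costs grow at most quadratically, so all expectations below are finite.

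For $k\le t$, independence of the load increments gives
\begin{equation}\label{eq:mart}
\E[d_t\mid\Y_k]=\E[\hat d_t\mid\Y_k]=\hat d_k,\qquad
\E\nm{d_t-\hat d_k}^2=\E\nm{\hat d_t-\hat d_k}^2+\tr P_t=\tr P_k+\sum_{j=k+1}^t\tr\Sigma_{l,j}.
\end{equation}
We use two known inequalities. A convex function $\psi$ with a $C$-Lipschitz gradient is \emph{cocoercive} \cite[Theorem~2.1.5]{nesterov}:
\[
\nm{\nabla\psi(x)-\nabla\psi(x')}^2\le C\ip{\nabla\psi(x)-\nabla\psi(x')}{x-x'}.
\]
For $M,M'\succeq0$, the \emph{Powers--St{\o}rmer inequality} \cite{powers} states that $\nm{M^{1/2}-M'^{1/2}}_F^2\le\nm{M-M'}_*$.

The first lemma compares one step on one problem with the solution of another. Its last term has no sign, but will have mean zero by \eqref{eq:mart}. Keeping this term is what gives the sharp constants.

\begin{lemma}\label{lem:step}
Let $\eta>0$, $\epsilon\le2/(L+\eta)$ and $M,M'\succeq0$. For any $u,x,x'$, put $u^+=\Pi_\F[u-\epsilon\nabla_SJ_M(u,x)]$ and $z=\varphi_{M'}(x')$. Then
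\begin{equation}\label{eq:step}
\nm{u^+-z}^2\le q\nm{u-z}^2+\frac{\Gamma^2}{\tau}\Big(\nm{x-x'}^2+\nm{M-M'}_*-2\ip{x-x'}{B(u^+-u)}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
\nm{\varphi_M(x)-\varphi_{M'}(x')}^2\le\Gamma^2\big(\nm{x-x'}^2+\nm{M-M'}_*\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $a=u-z$, $a^+=u^+-z$, $v=u^+-u$, and
\[
\xi=\nabla f(u)-\nabla f(z)-\eta a,\qquad
\lambda=\nabla g(Bu+x+M^{1/2}Z)-\nabla g(Bz+x'+M'^{1/2}Z).
\]
In this proof, $\E$ acts on $Z$ only. The projection gives $\ip{v+\epsilon\nabla_SJ_M(u,x)}{a^+}\le0$, and optimality of $z$ gives $\ip{\nabla_SJ_{M'}(z,x')}{a^+}\ge0$. Hence
\[
\ip{v}{a^+}\le-\epsilon\ip{\eta a+\xi+B^T\E\lambda}{a^+}.
\]
Since $2\ip{v}{a^+}=\nm{a^+}^2-\nm a^2+\nm v^2$ and $2\ip{a}{a^+}=\nm{a^+}^2+\nm a^2-\nm v^2$, this reads
\begin{equation}\label{eq:basic}
(1+\epsilon\eta)\nm{a^+}^2\le(1-\epsilon\eta)\big(\nm a^2-\nm v^2\big)-2\epsilon\ip{\xi}{a^+}-2\epsilon\,\E\ip{\lambda}{Ba^+}.
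\end{equation}

Cocoercivity of $f-\frac\eta2\nm\cdot^2$ gives $\nm\xi^2\le(L_f-\eta)\ip\xi a$. Completing the square, or noting that $\xi=0$ if $L_f=\eta$, we get
\begin{equation}\label{eq:fterm}
-2\ip{\xi}{a^+}=-2\ip\xi a-2\ip\xi v\le\tfrac12(L_f-\eta)\nm v^2 .
\end{equation}

The two arguments of $\nabla g$ in $\lambda$ differ by $Ba^++w$, where $w=x-x'-Bv+(M^{1/2}-M'^{1/2})Z$. Cocoercivity of $g$ gives $-\ip{\lambda}{Ba^+}\le\nm\lambda\nm w-\nm\lambda^2/L_g$. Let $m=b/\eta\in(0,1]$. Then
\begin{equation}\label{eq:gterm}
\begin{aligned}
-2\ip{\lambda}{Ba^+}
&\overset{a)}{\le}2m\nm\lambda\nm w+2(1-m)\nm\lambda\nm{Ba^+}-\frac{2m}{L_g}\nm\lambda^2\\
&\overset{b)}{\le}\frac{mL_g}{1+m}\nm w^2+\frac{(1-m)L_g}{m}\nm{Ba^+}^2\\
&\overset{c)}{\le}\frac{bL_g}{\eta+b}\nm w^2+(\eta-b)\nm{a^+}^2 .
\end{aligned}
\end{equation}
Step $a)$ averages the cocoercivity bound and the Cauchy--Schwarz inequality with weights $m$ and $1-m$. Step $b)$ splits the last coefficient as $2m=m(1+m)+m(1-m)$ and completes two squares. Step $c)$ uses $L_g\nm B^2\le\beta$, and $\beta=b$ whenever $m<1$.

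Let $X$ denote the large bracket in \eqref{eq:step}. The Powers--St{\o}rmer inequality gives $\E\nm w^2\le X+\nm{Bv}^2$, and $b\le\eta$ gives $\frac{bL_g}{\eta+b}\nm{Bv}^2\le\frac\beta2\nm v^2$. Inserting \eqref{eq:fterm} and \eqref{eq:gterm} into \eqref{eq:basic},
\[
(1+\epsilon b)\nm{a^+}^2\le(1-\epsilon\eta)\nm a^2+\frac{\epsilon bL_g}{\eta+b}X-\Big(1-\frac{\epsilon(L+\eta)}2\Big)\nm v^2 .
\]
The last term can be dropped, and division by $1+\epsilon b$ gives \eqref{eq:step}. For \eqref{eq:lip}, take $u=\varphi_M(x)$, so that $u^+=u$.
\end{IEEEproof}

The second lemma describes the filter when no rank condition is imposed. Define
\[
\pi_t=\tr\,(P_{t-1}-P_t)_+ .
\]

\begin{lemma}\label{lem:filter}
In a time-invariant model, let $G=\Sigma_lH^T(H\Sigma_lH^T)^\dagger$ and $\Sigma^\perp=\Sigma_l-GH\Sigma_l\succeq0$. Then $P_t-t\Sigma^\perp$ converges, and $\pi_t\to0$. Moreover, $\Sigma^\perp=0$ if and only if $\rank(H\Sigma_l)=\rank\Sigma_l$. If $P_0=0$, then $P_t$ is nondecreasing.
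\end{lemma}

\begin{IEEEproof}
After subtracting $HBS_t$, we may take $y_t=Hd_t+\omega_{y,t}$. Two positive semidefinite matrices can be diagonalized by one congruence: reduce their sum to $\mathrm{diag}(I,0)$, then rotate the first block. So, after an invertible change of coordinates in $y$, both $H\Sigma_lH^T$ and $\Sigma_y$ are diagonal. This changes neither $P_t$ nor $\Sigma^\perp=\Cov(\omega_{l,t}\mid H\omega_{l,t})$.

The vector $\omega_t^\perp=\omega_{l,t}-GH\omega_{l,t}$ has covariance $\Sigma^\perp$ and is independent of $H\omega_{l,t}$. With $s_t=H(d_t-d_0)$,
\[
d_t=d_0+Gs_t+\sum_{k=1}^t\omega_k^\perp,\qquad y_t-Hd_0=s_t+\omega_{y,t}.
\]
The sum is independent of $d_0$, $s_t$ and $\Y_t$. Given $d_0$, the second equation consists of independent scalar random walks observed in white noise. Therefore $\hat s_t=\E[s_t\mid\Y_t,d_0]$ satisfies
\[
\hat s_t=\hat s_{t-1}+\Lambda_t(y_t-Hd_0-\hat s_{t-1}),\qquad \hat s_0=0,
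\]
where $\Lambda_t$ is deterministic and diagonal, with entries in $[0,1]$. The error covariance $C_t$ of $\hat s_t$ is diagonal and bounded by $\Sigma_y$. It is nondecreasing, since each entry iterates a monotone scalar Riccati map from $0$. Thus $C_t$ converges.

The diagonal matrix $\Psi_t=\prod_{k\le t}(I-\Lambda_k)$ has nonincreasing nonnegative entries, so it converges too. By the recursion, $\E[d_t\mid\Y_t,d_0]$ equals $A_td_0$ plus a $\Y_t$-measurable vector, where $A_t=I+G(\Psi_t-I)H$. The law of total covariance gives
\[
P_t=t\Sigma^\perp+GC_tG^T+A_t\Cov(d_0\mid\Y_t)A_t^T .
\]
The matrix $\Cov(d_0\mid\Y_t)$ is deterministic and nonincreasing, and it vanishes if $P_0=0$. This proves the convergence and the last claim. It follows that $P_{t-1}-P_t\to-\Sigma^\perp\preceq0$, so $\pi_t\to0$.

Finally, $\Sigma^\perp=\Sigma_l^{1/2}(I-\Pi)\Sigma_l^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $\Sigma_l^{1/2}H^T$. This vanishes exactly when that range is the whole range of $\Sigma_l^{1/2}$, which is the rank condition.
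\end{IEEEproof}

\subsection{Proof of \eqref{eq:finite} and \eqref{eq:one}}

Fix $t$. We compare all earlier iterates with the single point $S_t^*$, a device also used for function values in \cite{cutler}. Lemma~\ref{lem:step} is deterministic, so it may be applied on each sample path even though $S_t^*$ depends on the future. For $0\le k<t$, take $u=S_k$, $x=\hat d_k$, $x'=d_t$ and $M=M'=0$. The vector $S_{k+1}-S_k$ is $\Y_k$-measurable, so by \eqref{eq:mart} the inner product in \eqref{eq:step} has mean zero. Hence
\[
\E\nm{S_{k+1}-S_t^*}^2\le q\,\E\nm{S_k-S_t^*}^2+\frac{\Gamma^2}\tau\big(\tr P_k+(t-k)\sigma^2\big).
\]
By \eqref{eq:lip} and Minkowski's inequality, $(\E\nm{S_0-S_t^*}^2)^{1/2}\le e_0+\Gamma\sigma\sqrt t$. Iterating over $k$ gives \eqref{eq:finite}. The identities
\begin{equation}\label{eq:geom}
\frac1\tau\sum_{j\ge1}q^{j-1}=1,\qquad\frac1\tau\sum_{j\ge1}jq^{j-1}=\tau
\end{equation}
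then give \eqref{eq:one}. The criterion for $p<\infty$ follows from Lemma~\ref{lem:filter}.

\subsection{Proof of \eqref{eq:two}}

For $0\le k\le t$, apply Lemma~\ref{lem:step} with $u=S_k$, $(x,M)=(\hat d_k,M_k)$ and $(x',M')=(\hat d_t,M_t)$. Then $u^+=S_{k+1}$ and $z=S^\circ_{t+1}$, and the inner product again has mean zero. For the other terms,
\begin{equation}\label{eq:budget}
\E\nm{\hat d_k-\hat d_t}^2+\nm{M_k-M_t}_*
\overset{a)}{\le}(t-k)\sigma^2+\tr(P_k-P_t)+\nm{P_k-P_t}_*
\overset{b)}{\le}\sum_{j=k+1}^t(\sigma^2+2\pi_j).
\end{equation}
Step $a)$ uses \eqref{eq:mart} and $M_k-M_t=P_k-P_t$. Step $b)$ uses $\tr A+\nm A_*=2\tr A_+$ and the subadditivity of $\tr A_+=\max_{0\preceq U\preceq I}\tr(UA)$. This is where observability drops out: any growth of the covariance is offset by an equal reduction in the motion of the estimate.

Iterating over $k$ and exchanging the two sums, we obtain
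\begin{equation}\label{eq:twofinite}
\E\nm{S_{t+1}-S^\circ_{t+1}}^2\le q^{t+1}\E\nm{S_0-S_{t+1}^\circ}^2+\Gamma^2\sum_{j=1}^tq^{t+1-j}(\sigma^2+2\pi_j).
\end{equation}
By Lemma~\ref{lem:filter}, $\pi_j\to0$. Then \eqref{eq:lip} and \eqref{eq:budget} with $k=0$ give $\E\nm{S_0-S^\circ_{t+1}}^2=O(t)$. Since $\sum_{i\ge1}q^i=\tau-1$, the bound \eqref{eq:two} follows.

\subsection{Proof of \eqref{eq:three} and Remark~\ref{rem:vary}}\label{app:three}

We start from a standard descent estimate, see \cite{composite}. Let $\alpha>0$ lie in $[\epsilon\eta,1]$, let $\psi=J_{M_t}(\cdot,\hat d_t)$, and write $u=S_t$, $u^+=S_{t+1}$, $z=S^\circ_{t+1}$. Then
\begin{equation}\label{eq:descent}
\begin{aligned}
\psi(u^+)&\overset{a)}{\le}\psi(u)+\ip{\nabla\psi(u)}{u^+-u}+\frac1{2\epsilon}\nm{u^+-u}^2\\
&\overset{b)}{\le}\psi(u)+\alpha\ip{\nabla\psi(u)}{z-u}+\frac{\alpha^2}{2\epsilon}\nm{z-u}^2\\
&\overset{c)}{\le}(1-\alpha)\psi(u)+\alpha\psi(z)+\frac{\alpha(\alpha-\epsilon\eta)}{2\epsilon}D^2,
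\end{aligned}
\end{equation}
where the last term is read as $0$ if $\alpha=\epsilon\eta$. Step $a)$ uses $\epsilon\le1/L$. Step $b)$ holds because $u^+$ minimizes the quadratic model over $\F$, which contains $u+\alpha(z-u)$. Step $c)$ uses $\eta$-strong convexity.

Now let $t\ge1$. The increment $\omega_{l,t+1}$ has mean zero and is independent of $(S_t,d_t)$, so
\begin{equation}\label{eq:up}
\E\psi(u)=\E\,J(S_t,d_{t+1})\le\E\,J(S_t,d_t)+\tfrac12L_g\sigma^2 .
\end{equation}
Next we show that the optimal expected cost can hardly decrease. For $N\succeq0$, convexity and smoothness give $g_M\le g_{M+N}\le g_M+\frac12L_g\tr N$. Since $M_{t-1}\preceq M_t+(P_{t-1}-P_t)_+$, it follows that $\Phi_{M_{t-1}}\le\Phi_{M_t}+\frac12L_g\pi_t$. The function $\Phi_M$ is convex, being a partial minimum of a jointly convex function, and $\hat d_t$ is a martingale. Jensen's inequality gives
\begin{equation}\label{eq:down}
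\E\psi(z)=\E\,\Phi_{M_t}(\hat d_t)\ge\E\,\Phi_{M_t}(\hat d_{t-1})\ge\E\,J(S_t^\circ,d_t)-\tfrac12L_g\pi_t .
\end{equation}
As $\Delta_{t+1}=\E[\psi(u^+)-\psi(z)]$, the estimates \eqref{eq:descent}--\eqref{eq:down} yield
\begin{equation}\label{eq:rec}
\Delta_{t+1}\le(1-\alpha)\Big(\Delta_t+\frac{L_g}2(\sigma^2+\pi_t)\Big)+\frac{\alpha(\alpha-\epsilon\eta)}{2\epsilon}D^2 .
\end{equation}
By Lemma~\ref{lem:filter},
\[
\limsup_t\Delta_t\le\frac{(1-\alpha)L_g\sigma^2}{2\alpha}+\frac{(\alpha-\epsilon\eta)D^2}{2\epsilon}.
\]
Take $\alpha=\min\{1,\epsilon\mu\}$. The first term is at most $L_g\sigma^2/(2\epsilon\mu)$. The second vanishes if $\mu=\eta$, and otherwise is at most $\mu D^2/2=L_g\sigma^2/(2\epsilon\mu)$. This proves \eqref{eq:three}.

The inequalities \eqref{eq:twofinite} and \eqref{eq:rec} did not use that the sensors are constant. For any sensors, the matrix $P_{t-1}+\Sigma_l-P_t$ is positive semidefinite and dominates $P_{t-1}-P_t$. So $\pi_t\le\tr(P_{t-1}+\Sigma_l-P_t)$, and $\sum_{j\le t}\pi_j\le\tr P_0+t\sigma^2$. Averaging \eqref{eq:twofinite} and \eqref{eq:rec} over $t$ proves Remark~\ref{rem:vary}.

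\subsection{Proof of Corollary~\ref{cor}}

By Lemma~\ref{lem:filter}, $M_k$ is nondecreasing and $\pi_k=0$. By \eqref{eq:descent}, $\Delta_1\le J_{hQ}(S_0,\hat d_0)-\Phi_0(\hat d_0)$, which is bounded for $h\le T$. Then \eqref{eq:rec} with $\alpha=\epsilon\eta$ and $t=T/h$ gives $\Delta_t=O(h)$. It remains to bound $R_t^\circ$ below by a multiple of $\sqrt h$.

Let $m_k$ be the least eigenvalue of $Q^{-1/2}M_kQ^{-1/2}$, and choose $\gamma>0$ with $Q^{1/2}H^T\Sigma_y^{-1}HQ^{1/2}\preceq\gamma I$. From $M_k=hQ+(M_{k-1}^{-1}+H^T\Sigma_y^{-1}H)^{-1}$ we get
\[
m_k\ge h+\frac{m_{k-1}}{1+\gamma m_{k-1}}\ge m_{k-1}+h-\gamma m_{k-1}^2,\qquad m_0=h .
\]
Summing and using monotonicity gives $m_{t-1}+\gamma t\,m_{t-1}^2\ge T$. Thus $m_{t-1}\ge\min\{T/2,\sqrt{h/(2\gamma)}\}$.

We use Gebelein's maximal correlation inequality \cite[Chapter~10]{janson}: if $(X,Y)$ is jointly Gaussian and $\Cov(X\mid Y)\succeq\theta\Cov(X)$, then $\E\Var(\psi(X)\mid Y)\ge\theta\Var\psi(X)$ for all square-integrable $\psi(X)$. We apply it to each entry of $\varphi_0(d_t)$, with $d_t\sim\N(\hat d_0,TQ)$ and $\theta=m_{t-1}/T$. Since $S_t^\circ$ is $\Y_{t-1}$-measurable, strong convexity gives
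\[
R_t^\circ\ge\frac\eta2\,\E\nm{S_t^\circ-\varphi_0(d_t)}^2\ge\frac{\eta\,m_{t-1}}{2T}\tr\Cov\big(\varphi_0(d_t)\big).
\]
The trace does not depend on $h$. It is positive because $\varphi_0$ is continuous and nonconstant, and $d_t$ has full support.

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop}}

\subsection{Case A}

Here $\varphi_M(x)=-\Gamma x$ for all $M$. By orthogonality, every causal controller satisfies
\[
\E\nm{S_{t+1}-S^*_{t+1}}^2=\E\nm{S_{t+1}-S^\circ_{t+1}}^2+\Gamma^2(\tr P_t+\sigma^2),
\]
and $\tr P_t\to p$ by Lemma~\ref{lem:filter}. This proves the first claim.

The two loops coincide. With $r=1-\epsilon(\eta+b)\in(-1,1)$, the error $a_t=S_t-S_t^\circ$ obeys $a_{t+1}=r\big(a_t+\Gamma(\hat d_t-\hat d_{t-1})\big)$. The two summands are orthogonal, and $\E\nm{\hat d_t-\hat d_{t-1}}^2\to\sigma^2$ by \eqref{eq:mart}. Hence
\[
\E\nm{a_t}^2\to\Gamma^2\sigma^2\Big(\frac1{1-r^2}-1\Big).
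\]
Finally, $\tau(1-r^2)=(1+\epsilon b)(2-\epsilon(\eta+b))\le2(1-\epsilon^2b^2)\le2$. This proves part~1 of Theorem~\ref{thm:sharp}.

\subsection{Case B}

Now $b=\eta$, $\Gamma^2=L_g/(4\eta)$ and $\tau=\frac1{2\epsilon\eta}+\frac12$. The upper bound on $W$ follows from \eqref{eq:finite} with $e_0=0$, from \eqref{eq:geom}, and from $tq^t\le\frac1\tau\sum_{j>t}jq^{j-1}$.

In case~B, $\nabla g$ acts on each block as $L_g$ times the projection onto the ball of radius $\sigma/2$, so Assumption~\ref{ass} holds. Also $e_0=0$ and $\tr P_k\le\ell\sigma^2$. The blocks evolve separately. Block $j$ of $S_k$ is zero for $k\le j+\ell$, and by time $t$ it has taken $i=(t-j-\ell)_+$ steps with the true load $w_j$.

Suppose first that $\nm{w_j}=\sigma$. At $u=-s\Gamma w_j$ with $s\in[0,1]$, the voltage is $(1-s/2)w_j$, whose norm is at least $\sigma/2$. The gradient of the block objective there is
\[
\eta u+\sqrt{\eta/L_g}\;L_gw_j/2=\eta(u+\Gamma w_j).
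\]
So the minimizer is $-\Gamma w_j$, the iterates stay on this segment, and the squared error after $i$ steps is $\Gamma^2\sigma^2(1-\epsilon\eta)^{2i}$.

For general $w_j$, the iterates and the minimizer lie on the line through $w_j$. The squared error is therefore a nonnegative continuous function of $\nm{w_j}$ that does not depend on $n$. As $n\to\infty$, $\nm{w_j}\to\sigma$ in probability. Fatou's lemma and summation over $j$ give
\[
W\ge\Gamma^2\sigma^2\Big(\ell+\sum_{i=0}^{t-\ell-1}(1-\epsilon\eta)^{2i}\Big).
\]
As $t\to\infty$, the sum tends to $\frac1{2\epsilon\eta}+\frac1{2(2-\epsilon\eta)}\ge\frac1{2\epsilon\eta}+\frac14$. This proves part~2.

\subsection{Case C}

Since $L\ge3\mu$, we have $r\in[1/3,1)$. We first check Assumption~\ref{ass}. We have $|\chi|\le3/2$, $|\chi'|\le1$, and $|\chi''|\le1$ almost everywhere. So the Hessian of $\chi(x)\sin y$ has norm at most $\frac32|\sin y|+|\cos y|<2$ almost everywhere. Hence $g$ is convex with an $L_g$-Lipschitz gradient. Moreover $\eta\le\mu\le L_f$ and $\nm B^2L_g=2\mu\le\beta$. Using $\ln(1/r)\ge2\epsilon\mu$,
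\[
A^2=\frac{L_g\sigma^2}{64\mu\ln(1/r)}\le\frac{L_g\sigma^2}{128\epsilon\mu^2}\le\frac{D^2}{4}.
\]

On $\F$ we have $|\kappa\gamma S|\le1/4$, where $\chi$ is the identity. Also $\hat d_t=d_t$, $M_t=\mathrm{diag}(0,\sigma^2)$ and $\E\sin(\kappa(s+\sigma Z))=r\sin(\kappa s)$. Up to a term independent of $S$,
\[
J_{M_t}(S,d_t)=\mu(S-z_t)^2,\qquad z_t=rA\sin(\kappa s_t).
\]
Thus $S^\circ_{t+1}=z_t$ and $S_{t+1}=rS_t+(1-r)z_t$, and the projection is inactive. We have $\E[z_t\mid\Y_{t-1}]=rz_{t-1}$ and $\E z_t^2\to\nu=r^2A^2/2$. Therefore
\begin{align*}
\E[S_{t+1}z_t]&=r^2\E[S_tz_{t-1}]+(1-r)\E z_t^2\;\to\;\frac{\nu}{1+r},\\
\E S_{t+1}^2&=r^2\E S_t^2+2r^2(1-r)\E[S_tz_{t-1}]+(1-r)^2\E z_t^2\;\to\;\frac{(1+r^2)\nu}{(1+r)^2}.
\end{align*}
With $\ln(1/r)\le2\epsilon\mu/r$, we conclude that
\[
\Delta_{t+1}=\mu\,\E(S_{t+1}-z_t)^2\to\frac{\mu r^4A^2}{(1+r)^2}\ge\frac{r^5}{128(1+r)^2}\cdot\frac{L_g\sigma^2}{\epsilon\mu}.
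\]
Since $r\in[1/3,1)$, this proves part~3.

\subsection{Cases D and E}

In case~D, $\hat d_t=0$, so \eqref{eq:std} keeps $S_t=0$. The causal choice $S_t=-x\sigma\sqrt t$ has expected cost $t\sigma^2\psi(x)$, where $\psi(x)=\frac12x^2+\frac12\E(Z-x)_+^2$. Since $\psi'(0)=-\E Z_+<0$, the first statement of Proposition~\ref{prop} holds with $c'=\psi(0)-\min\psi>0$.

In case~E, $H$ and $\Sigma_y$ have full rank and $1/2\le P_t\le1$. The step-size condition of \cite{picallo} is $\epsilon<2/((3/2)^2+1/4)=4/5$, which holds. The update \eqref{eq:std} is $S_{t+1}=(-\hat d_t/3)_+$, and $S_{t+1}^*=(-d_{t+1}/3)_+$. The variables $\hat d_t$ and $d_{t+1}$ are centered Gaussians with variances $t+1-P_t$ and $t+2$. Hence
\[
\E S_{t+1}=\frac{\sqrt{t+1-P_t}}{3\sqrt{2\pi}},\qquad
\E[S^*_{t+1}-S_{t+1}]=\frac{\sqrt{t+2}-\sqrt{t+1-P_t}}{3\sqrt{2\pi}},
\]
which proves the second statement.

\end{document}
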